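\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\ind{{\mathbb I}}
\def\eps{\epsilon}
\def\Mmax{M_{\rm max}}
\def\hM{\widehat{M}}
\def\hy{\widehat{y}}
\def\oq{\overline{q}}
\def\ol{\overline{\ell}}
\def\cV{{\cal V}}
\def\cT{{\cal T}}
\def\cG{{\cal G}}
\def\Tr{{\rm Tr}}
\def\cl{{\rm cl}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Completion of Arbitrary Tall Matrices at the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be any $m\times n$ matrix of rank $r$ with entries in $[-1,1]$.
We assume no incoherence, and we ask only that the law of the set $E$ of revealed
entries be invariant under permutations of the rows.
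We give a polynomial-time algorithm that predicts a withheld entry to within $\eta$,
with probability at least $1-\delta$, as soon as
\[
\delta\,|E|\;\ge\;(1+\eps)\,rm+C\eps^{-2}\,rn\,\log\frac2\delta\,\log\frac{2}{\eps\delta\eta}\,.
\]
The constant in front of $rm$ is optimal, even for estimators with unlimited computing power,
and the logarithms multiply only $n$.
For square matrices the bound is $O(nr\log(1/\eta))$, with no factor $\log n$ or $\log r$.

Under uniform sampling we also attain the threshold of the individual matrix.
If the row space is in stable general position, $r\to\infty$, and $m/n$ grows faster than a logarithm,
then $(1+o(1))\,r$ entries per row yield almost all entries.
If $M$ is any integer matrix and $m/n$ exceeds an explicit polynomial in the number of random rows
needed to span it and in $\log (m\max|M_{ij}|)$, then $M$ is recovered exactly, in polynomial time,
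essentially whenever the revealed entries determine it.
\end{abstract}

\section{Introduction}

A streaming service has $m$ subscribers and a catalogue of $n$ titles, with $m$ a good deal
larger than $n$. Every subscriber has rated a few titles, and the service would like to guess the
remaining ratings. Suppose that the full table of ratings has rank $r$.
Even if its row space were handed to us, each subscriber would come with $r$ unknown numbers,
and $rm$ ratings would be spent on finding them.
Is this essentially the whole price, for every table, and however unevenly the known ratings are spread?
And can an efficient algorithm get away with paying no more?

Keshavan, Montanari and Oh \cite{KMO10} showed that, when $m/n$ is bounded, $O(nr)$ uniformly random
entries give a small constant root mean square error. They also obtained exact recovery of incoherent matrices from
somewhat more entries. They listed three directions for further work: the true decay of the error with the number
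of entries, sharp thresholds for exact completion, and models without incoherence or uniform sampling.
This paper addresses all three for tall matrices, with a single algorithm.

\subsection{Model definition}\label{sec:model}

Throughout, $M$ is a fixed real $m\times n$ matrix of rank at most $r$, where $r\ge 1$, with
$|M_{ij}|\le\Mmax$ for all $i,j$. Its row space is denoted by $\cV\subseteq\reals^n$.
We assume nothing about its singular values or singular vectors.

The entries in a random set $E\subseteq[m]\times[n]$ are revealed. The \emph{pattern} of row $i$ is
the set $\{j:(i,j)\in E\}$. We call $E$ \emph{row exchangeable} if the joint law of the $m$ patterns is
invariant under permutations of $[m]$. Here are three examples.
\begin{itemize}
\item $E$ is uniformly random given its size, or contains each position independently with probability $p$.
We call the latter \emph{sampling at rate $p$}.
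\item The patterns are i.i.d.\ with an arbitrary, unknown law. Degrees can be heavy tailed, some columns can be
far more popular than others, and columns can be revealed in correlated groups.
\item An adversary who knows $M$ chooses $m$ patterns, which are then assigned to the rows at random.
\end{itemize}
In this generality a column may never be revealed, so the error has to be measured where the data are.
We choose $(i,j)$ uniformly in $E$, withhold the value $M_{ij}$, and ask for an estimate $\hM_{ij}$ computed
from the other revealed entries. We call $(i,j)$ the \emph{probe}. If $E$ is uniformly random given its size, then so is
$E\setminus\{(i,j)\}$, and the probe is a uniformly random position outside this set.
In that case the probability of an error at the probe is the expected fraction of unrevealed entries
that are in error.

\subsection{Algorithm}\label{sec:algorithm}

For $S\subseteq[n]$, write $y_S$ for the restriction of a vector $y$ to $S$, and $\Psi_S$ for the principal submatrix of
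a matrix $\Psi$.

A natural first attempt is to pretend that the rows are Gaussian with covariance $\Psi$, and to improve
$\Psi$ one row at a time. If a row $y$ is revealed on $S$ and $B=(\Psi_S)^{-1}$, the gradient of the
negative log-likelihood is proportional to $B-(By_S)(By_S)^T$. We add a small multiple of this matrix to the $S\times S$
block of the \emph{inverse} $\Lambda=\Psi^{-1}$. The first term shrinks $\Psi$ in all observed directions, and the second
expands it in the direction of the data.

As it stands, the step has two defects. It keeps shrinking directions that are already resolved to the required accuracy,
and one unusual row can destroy the positivity of $\Lambda$. We make two changes.

\medskip
\noindent{\bf Flooring.} Replace the term $B$ by $(B-B^2)_+$, where $A_+$ is obtained from a symmetric matrix $A$ by
setting its negative eigenvalues to zero. Directions in which $\Psi_S$ is below $1$ are then not shrunk.

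\medskip
\noindent{\bf Trimming.} If $q=y_S^TBy_S$ exceeds a threshold $\tau$, multiply the data term by $\tau/q$.

\medskip
The resulting routine has three parameters: the threshold $\tau\ge r$, a step size $\theta\in(0,1/4]$, and a gain $H\ge1$ that sets the accuracy.
It is given the rows in some order $x_1,\dots,x_m$, with patterns $S_1,\dots,S_m$, and reads the first $N\le\lceil m/2\rceil$ of them.

\medskip
\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Trimmed Pass}$(\tau,\theta,H)$}\\
\hline
1: & Set $\Lambda_1=I/(1+H^2)$;\\
2: & For $t=1,\dots,N$ do:\\
3: & \quad Let $\Psi_t=\Lambda_t^{-1}$, \ $S=S_t$, \ $B=((\Psi_t)_S)^{-1}$, \ $y=Hx_t/\Mmax$;\\
4: & \quad Let $q=y_S^TBy_S$, \ $w=\min\{1,\tau/q\}$, \ $\phi_t=(m-t+1)/m$;\\
5: & \quad Obtain $\Lambda_{t+1}$ by adding $\frac{\theta}{\tau}\big[(B-B^2)_+-\phi_t\,w\,(By_S)(By_S)^T\big]$\\
   & \quad to the $S\times S$ block of $\Lambda_t$;\\
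6: & End For.\\
\hline
\end{tabular}
\end{center}
\medskip

\noindent If $S_t$ is empty, the step does nothing. The factor $\phi_t\in[1/2,1]$ accounts for the rows being drawn without replacement.

\medskip
\noindent{\bf Prediction.} Given $\Psi$, a set $T$ and a column $j\notin T$, let
\begin{equation}\label{eq:predict}
\hy(j|T)=\Psi_{jT}(\Psi_T+I)^{-1}y_T\,,\qquad v(j|T)=1+\Psi_{jj}-\Psi_{jT}(\Psi_T+I)^{-1}\Psi_{Tj}\,.
\end{equation}
These are the Gaussian conditional mean and variance for the covariance $\Psi+I$.
For the row read at step $t$ we use $\Psi=\Psi_t$, which depends on earlier rows only, and we take for $T$ the set of available entries of that row.
The estimate of entry $j$ is $(\Mmax/H)\,\hy(j|T)$.

\medskip
To cover all rows, we put them in uniformly random order and run two passes: one with $N=\lceil m/2\rceil$ in this order, and one with
$N=\lfloor m/2\rfloor$ in the reverse order. Every row is read exactly once. We call the pair a \emph{sweep}.
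A large threshold accommodates more rows, but slows down learning. The complete algorithm therefore combines several thresholds.

\medskip
\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Trimmed Completion}$(r,\eps,\delta,\eta)$}\\
\hline
1: & Set $\theta=\eps/C_0$, \ $K=\lceil\log_2(1/\delta)\rceil$, \ $H=2^K/(\theta^2\eta)$;\\
2: & For $\nu=0,\dots,K$, run a sweep with threshold $\tau_\nu=2^\nu r/\theta$, always in the same order;\\
3: & Estimate each entry from the largest level $\nu$ at which $v(j|T)\le1/\theta$;\\
   & if there is no such level, output $0$.\\
\hline
\end{tabular}
\end{center}
\medskip

\noindent Here $C_0\ge100$ is a numerical constant. If $\Psi_t$ is updated by the Woodbury formula, a sweep and all its predictions take
$O(n^2|E|+mn)$ operations, where the diagonalization of a $k\times k$ matrix is counted as $O(k^3)$.
Polynomially many bits of precision suffice (Appendix~\ref{app:bits}).

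\subsection{Main results}\label{sec:results}

Our first result holds for all matrices, all aspect ratios, and all row exchangeable sets $E$.

\begin{thm}\label{thm:main}
There is a numerical constant $C$ with the following property. Let $M$ have rank at most $r$, let $E$ be row exchangeable with
a given size $|E|$, and let $\eps,\delta,\eta\in(0,1)$. If
\begin{equation}\label{eq:main}
\delta\,|E|\;\ge\;(1+\eps)\,rm+C\eps^{-2}\,rn\,\log\frac2\delta\,\log\frac2{\eps\delta\eta}\,,
\end{equation}
then the estimate of {\sc Trimmed Completion} at the probe $(i,j)$ satisfies
\[
\prob\big\{|\hM_{ij}-M_{ij}|>\eta\Mmax\big\}\le\delta\,.
\]
\end{thm}

The proof is in Section~\ref{sec:main}. For square matrices, $O(nr\log(2/\eta))$ entries thus give $99\%$ of the matrix to accuracy $\eta\Mmax$.
The root mean square bound of \cite[Theorem 1.1]{KMO10} gives the same conclusion from $O(nr/\eta^2)$ entries, and only under uniform sampling.
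If $M$ has integer entries, we can take $\eta=1/(3\Mmax)$ and round, which makes the predictions exact.

Once $m/n$ is large compared with the logarithms in Eq.~(\ref{eq:main}), the probability of error is at most $(1+o(1))\,rm/|E|$.
No estimator does better.

\begin{remark}\label{rem:lower}
For every $\eps\in(0,1)$ there are $r_0$ and $c>0$ such that the following holds. Let $r_0\le r\le\min\{m,n\}$ and $\eta\le c/\sqrt{\log(mn)}$,
and let $E$ be uniformly random with a given size $|E|\ge rm$. Then for every estimator there is a matrix of rank at most $r$, with entries bounded by $\Mmax$, for which
$\prob\{|\hM_{ij}-M_{ij}|>\eta\Mmax\}\ge(1-\eps)\,rm/|E|$.
\end{remark}

This is proved in Appendix~\ref{app:lower}. Most matrices are much easier than the worst one, and the next theorem adapts to the row space.
Let $r$ now be the rank of $M$. For $\kappa\ge1$ and $T\subseteq[n]$, define the \emph{deficiency}
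\[
\Delta_\kappa(T)=r-\max\big\{\dim Y\,:\;Y\text{ is a subspace of }\cV,\;\;\|y\|\le\kappa\|y_T\|\text{ for all }y\in Y\big\}\,.
\]
It counts the parameters of a row that cannot be read off stably from the entries in $T$, even when $\cV$ is known.
Let $\overline\Delta_\kappa(p)$ be its expectation when $T$ contains each column independently with probability $p$.

\begin{thm}\label{thm:adapt}
For every $\eps\in(0,1)$ there is a constant $C(\eps)$ with the following property. Let $M$ have rank $r$, let $\kappa\ge1$ and $\eta\in(0,1)$, and assume
\[
m\ge C(\eps)\,n\log(2m\kappa/\eta)\,.
\]
Under sampling at rate $p$, one sweep with suitable parameters gives an estimate $\hM$ such that
\begin{equation}\label{eq:adapt}
\frac1{mn}\sum_{i,j}\prob\big\{|\hM_{ij}-M_{ij}|>\eta\Mmax\big\}\;\le\;\inf_{0\le p'<p}\frac{\overline\Delta_\kappa(p')+\eps r}{(p-p')\,n}+\eps\,.
\end{equation}
\end{thm}

The proof is in Section~\ref{sec:adapt}. The theorem places no condition on the column space of $M$. Here are two applications, both for $m/n\gg\log(m\kappa/\eta)$.
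\begin{itemize}
\item Suppose that $r\to\infty$ and that $\cV$ is in \emph{stable general position}, meaning that all but a fraction $o(1)$ of the sets of $r$ columns have $\Delta_\kappa=0$.
Let $pn=(1+c)r$ for a fixed $c>0$. For $p'n=(1+c/2)r$ we have $\overline\Delta_\kappa(p')=o(r)$, so the fraction of errors tends to zero.
Thus $(1+c)\,rm$ entries suffice, while $M$ has $(1+o(1))\,rm$ degrees of freedom.
\item Suppose that $\cV$ is $\mu$-incoherent and $pn\ge\mu r$. With $\kappa=n^2$, the right side of Eq.~(\ref{eq:adapt}) is at most
$(11/\mu)\,e^{-pn/\mu r}+2\eps$ (Appendix~\ref{app:incoherent}).
\end{itemize}

The last theorem concerns the exact recovery of all entries. It asks for a taller matrix, and in return loses nothing in the sampling rate.

\begin{thm}\label{thm:exact}
There is a numerical constant $C$ with the following property. Let $M$ be an integer matrix of rank $r$, and let $s$ be such that $s$ rows of $M$,
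drawn independently and uniformly, span $\cV$ with probability at least $1/2$. Let $\delta\in(0,1)$ and assume
\begin{equation}\label{eq:exact}
m\ge C\delta^{-2}\,n\,s\,r^4\log^2(2m\Mmax)\,.
\end{equation}
There is a polynomial-time algorithm, given $r,s,p,\delta$ and $\Mmax$, such that for every sampling rate $p$
\[
\prob\{\text{the algorithm outputs }M\}\;\ge\;\prob\{M\text{ is the only real completion of rank}\le r\}-\delta\,.
\]
\end{thm}

The proof is in Section~\ref{sec:exact}. If any $r$ rows of $M$ are linearly independent, one can take $s=r$.
The parameter $s$ is a natural one here, because the completion is unique only if the rows revealed in each column span $\cV$.

\subsection{Related work}

Exact completion of incoherent matrices from uniform samples began with \cite{CR09,CT10,KMO10}.
Ding and Chen \cite{DC20} reached $O(\mu rn\log n\log(2\mu r))$ entries for square matrices.
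The optimal order $\mu r\max\{m,n\}\log(m+n)$ was recently obtained for nuclear norm minimization by Hariri \cite{Har26a} and, in the square case, by Yan et al.\ \cite{Y26}.
Hariri \cite{Har26b} attains it with a fast nonconvex method as well.
Gamarnik, Li and Zhang \cite{GLZ17} treat approximate recovery from $O(n)$ entries. These results use incoherence on both sides,
and they do not determine the leading constant.

The work closest to Theorem~\ref{thm:main} is that of Kelner, Li, Liu, Sidford and Tian \cite{KLLST23}.
They showed that, for $m\ge n$, any matrix of rank $r$ can be completed to high accuracy on $99\%$ of its rows and columns from
$\widetilde O(m^{1+o(1)}r)$ uniformly random entries. Theorem~\ref{thm:main} removes the factor $m^{o(1)}$ and all logarithms from the long side,
finds the optimal constant, and dispenses with uniform sampling. On the other hand, their algorithm is faster, tolerates noise, and
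confines its errors to a few rows and columns. Estimators based on the max-norm \cite{SS05,FS11} need no incoherence and allow any sampling distribution,
but their guarantees require a number of entries polynomial in $1/\eta$.

Tall matrices have been studied in \cite{CLCPC21,CLV23}. In particular, Cao, Liang and Valiant \cite{CLV23} estimate the row space from two entries per row,
with an error that decays polynomially in $m/n$. Pimentel-Alarc\'on, Boston and Nowak \cite{PBN16} showed that $r+1$ entries per vector can
determine a generic matrix. Theirs is a statement about identifiability, and Theorems~\ref{thm:adapt} and~\ref{thm:exact} provide efficient algorithms at this scale.
The survey \cite{BCL18} names global finite-sample guarantees for streaming methods with missing data as an open problem.

Several of our ingredients are classical. Fitting a Gaussian to incomplete rows, one row at a time, is the idea of online EM \cite{DLR77,CM09}.
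Additive updates of the inverse matrix, analyzed through the log-determinant divergence, are used in online metric learning \cite{DKJSD07}.
The trimmed covariance of Section~\ref{sec:cov} is a regularized scatter estimator of the type studied by Maronna \cite{Mar76} and Tyler \cite{Tyl87}.
Related rescalings were applied to subspace recovery in \cite{HM13}. Limiting the influence of a few rows is also the point of the trimming step in \cite{KMO10}.
The new element here is Lemma~\ref{lem:drift}, which shows that trimming based on the revealed part of a row is compatible, with no loss in the constant,
with trimming based on the whole row.

\subsection{Open problems and future directions}

Our results leave several questions unanswered.

\smallskip
\emph{1. Square matrices.} For $m=n$ the second term of Eq.~(\ref{eq:main}) dominates. We do not know whether an efficient algorithm can recover $99\%$ of the entries of every matrix
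exactly from $O(nr)$ entries. The factor $\log(1/\eta)$ appears because each row is read only once.

\smallskip
\emph{2. The aspect ratio.} Our proof of Theorem~\ref{thm:adapt} gives $C(\eps)=(2/\eps)^{O(1/\eps)}$, and the power of $r$ in Eq.~(\ref{eq:exact}) is unlikely to be necessary.

\smallskip
\emph{3. Noise and running time.} We treat exactly low-rank matrices, and we store an $n\times n$ matrix. A noise-tolerant version running in time close to $r|E|$ would be valuable.

\section{The trimmed covariance and some notations}\label{sec:cov}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\<A,A'\>=\Tr(A^TA')$, and $\preceq$ for the semidefinite order.
The letters $C,C'$ denote numerical constants.

Fix a pass with parameters $(\tau,\theta,H)$, and set
\[
L=\log(1+H^2)\,.
\]
Given the random order of the rows, the sequence $(S_1,\dots,S_m)$ has a law that does not depend on that order, because $E$ is row exchangeable.
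The sequence of patterns is therefore independent of the order. Let $R_t\subseteq[m]$ be the set of rows not read before step $t$, so that $|R_t|=\phi_tm$.
Let $\E_t$ and $\prob_t$ denote conditioning on $(S_1,\dots,S_m)$ and on the indices of the first $t-1$ rows.
Under $\prob_t$ the matrix $\Lambda_t$ and the set $S_t$ are fixed, and the row read at step $t$ is uniform in $R_t$.

The algorithm will be compared with a matrix that it cannot compute. Let $y^{(i)}$ be row $i$ of $M$ multiplied by $H/\Mmax$. For $R\subseteq[m]$ and $\Sigma\succ0$, define
\begin{equation}\label{eq:fixed}
\cT_R(\Sigma)=I+\frac1m\sum_{i\in R}\min\Big\{1,\frac{\tau}{y^{(i)T}\Sigma^{-1}y^{(i)}}\Big\}\;y^{(i)}y^{(i)T}\,.
\end{equation}
Zero rows contribute nothing, here and below.

\begin{remark}\label{rem:fixed}
The map $\cT_R$ has a largest fixed point $\Sigma(R)$. If $R'\subseteq R$, then $\Sigma(R')\preceq\Sigma(R)$.
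\end{remark}
\begin{proof}
The matrix $\cT_R(\Sigma)$ is continuous in $\Sigma$ and nondecreasing in both $\Sigma$ and $R$. It lies between $I$ and $\Sigma^0=I+\frac1m\sum_{i\le m}y^{(i)}y^{(i)T}$.
The iterates of $\cT_R$ started at $\Sigma^0$ therefore decrease to a fixed point. By induction they dominate every fixed point of $\cT_R$, as well as the corresponding iterates of $\cT_{R'}$.
\end{proof}

We call $\Sigma_t=\Sigma(R_t)$ the \emph{trimmed covariance}. The range of $\Sigma_t-I$ lies in $\cV$. For the rescaled row $y$ read at step $t$, let
\[
\ell_t=y^T\Sigma_t^{-1}y\,,\qquad\ol_t=\min\{\ell_t,\tau\}\,,\qquad q_t=y_S^TBy_S\,,\qquad\oq_t=\min\{q_t,\tau\}\,.
\]
Thus $\ell_t$ measures the whole row against $\Sigma_t$, while $q_t$ measures its revealed part against $\Psi_t$.
Multiplying the fixed point equation by $\Sigma_t^{-1}$ and taking traces, we get
\begin{equation}\label{eq:rt}
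r_t\equiv\Tr(I-\Sigma_t^{-1})=\phi_t\,\E_t\ol_t\le r\,.
\end{equation}
In particular $\E_t\ol_t\le2r$. Finally, define
\[
F=(I-B)_+\,,\qquad k_t=\|F\|_F^2\,,\qquad g_t=\frac{(\oq_t-\ol_t)(q_t-\ell_t)}{\ell_t}\,,
\]
with $g_t=0$ for a zero row. The number $k_t$ is a smoothed count of the eigenvalues of $(\Psi_t)_S$ that are much larger than $1$.
We have $g_t\ge0$, since $z\mapsto\min\{z,\tau\}$ is nondecreasing.

\begin{remark}\label{rem:g}
We always have $\oq_t\le2\ol_t+g_t$. If $\ell_t\le\tau/2$, then also $q_t\le2\ol_t+g_t$.
\end{remark}
\begin{proof}
Drop the index $t$. If $\oq>2\ol$, then $\ol=\ell$ and $q>2\ell$, whence $g\ge\oq-\ol$.
If $\ell\le\tau/2$ and $q>2\ell$, then $\oq-\ol\ge\ell$, whence $g\ge q-\ell$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and technical results}\label{sec:main}

The main technical result says that, on average over a pass, $\Psi_t$ has at most about $r$ large eigenvalues on the pattern that comes next.

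\begin{lemma}\label{lem:drift}
The matrices $\Lambda_t$ of a pass are positive definite, and
\begin{equation}\label{eq:drift}
\sum_{t=1}^N\E\Big[k_t+\frac{g_t}2\Big]\;\le\;\sum_{t=1}^N\E\,r_t+4\theta rN+\frac{2\tau nL}\theta\,.
\end{equation}
Moreover, $\E\,\Tr(\Lambda_t\Sigma_t)\le2(n+nL+m)$ for all $t\le N$.
\end{lemma}

We prove this in Section~\ref{sec:drift}. The next lemma turns it into a statement about predictions.

\begin{lemma}\label{lem:predict}
Let $\Psi=\Lambda^{-1}\succ0$, $S\subseteq[n]$ and $y\in\reals^n$. Put $B=(\Psi_S)^{-1}$, $F=(I-B)_+$ and $q=y_S^TBy_S$.
For $j\in S$, put $v_j=v(j|S\setminus j)$ and $e_j=y_j-\hy(j|S\setminus j)$. Then:
\begin{enumerate}
\item[$(i)$] $1-F_{jj}\le2/v_j$. Hence, for $0<\zeta<1/2$, at most $(1-2\zeta)^{-2}\|F\|_F^2$ indices have $v_j>1/\zeta$.
\item[$(ii)$] $\sum_{j\in S}(e_j/v_j)^2\le q$, and $e_j^2\le v_j\,q$ for each $j$.
\item[$(iii)$] $q\le y^T\Lambda y$.
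\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=(\Psi_S+I)^{-1}=B(I+B)^{-1}$. Comparing eigenvalues gives $D^2\preceq D\preceq B$ and $I-F\preceq2D$.
The formula for the inverse of a block matrix gives $D_{jj}=1/v_j$ and $(Dy_S)_j=e_j/v_j$.
Claim $(i)$ follows, since $\sum_jF_{jj}^2\le\|F\|_F^2$. For $(ii)$, use $\|Dy_S\|^2\le y_S^TDy_S\le q$ and $(Dy_S)_j^2\le D_{jj}\,y_S^TDy_S$.
For $(iii)$, let $z\in\reals^n$ be $By_S$ padded with zeros. Then $z^Ty=z^T\Psi z=q$, and Cauchy--Schwarz gives $q^2\le q\cdot y^T\Lambda y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Withholding an entry does not change the matrices $\Psi_t$ used for its row. We may therefore run the sweeps on all of $E$ and predict every entry of $E$ from the other entries of its row.
Call an entry a \emph{mistake} if the error exceeds $\eta\Mmax$. We must show that the expected number of mistakes is at most $\delta|E|$.

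Adding Eq.~(\ref{eq:drift}) over the two passes at level $\nu$, we find
\begin{equation}\label{eq:Dnu}
\sum_{\rm rows}\E\Big[k_t+\frac{g_t}2\Big]\le D_\nu\equiv(1+4\theta)\,rm+2^{\nu+2}\,\frac{rnL}{\theta^2}\,.
\end{equation}
Call an entry \emph{uncertain} at level $\nu$ if $v_j>1/\theta$ at that level. By Lemma~\ref{lem:predict}$(i)$, the expected number of such entries is at most
$(1-2\theta)^{-2}D_\nu\le2D_\nu$. Call a row \emph{heavy} at level $\nu$ if $\ell_t>\tau_\nu/2$ at that level, and \emph{light} otherwise. By Eq.~(\ref{eq:rt}) and Markov's inequality,
\begin{equation}\label{eq:heavy}
\prob_t\{\text{the row read at step $t$ is heavy at level }\nu\}\le\frac{4r}{\tau_\nu}=4\theta\,2^{-\nu}\,.
\end{equation}
The variances $v_j$ do not depend on the values in the current row. Under $\prob_t$, therefore, the uncertain entries are fixed at all levels, and so is the level selected for each entry.
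Every mistake belongs to one of four classes.

\smallskip
$(1)$ \emph{No level is selected.} The entry is then uncertain at level $0$. The expected number of such entries is at most
\[
(1-2\theta)^{-2}D_0\le(1+C\theta)\,rm+8rnL/\theta^2\,.
\]

$(2)$ \emph{A level $\nu<K$ is selected, and the row is heavy at that level.} The entry is then uncertain at level $\nu+1$. By Eq.~(\ref{eq:heavy}), the expected number of such entries is at most
\[
\sum_{\nu<K}4\theta\,2^{-\nu}\cdot2D_{\nu+1}\le32\,\theta\,rm+64K\,rnL/\theta\,.
\]

$(3)$ \emph{Level $K$ is selected, and the row is heavy at that level.} The expected number of such entries is at most $4\theta2^{-K}|E|\le4\theta\delta|E|$.

\smallskip
$(4)$ \emph{A level $\nu$ is selected, and the row is light at that level.} A mistake of this kind has $|e_j|/v_j>\theta\eta H=2^K/\theta$.
By Lemma~\ref{lem:predict}$(ii)$, a row contains at most $\theta^24^{-K}q_t$ of them for each $\nu$.
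By Remark~\ref{rem:g} and Eqs.~(\ref{eq:rt}) and (\ref{eq:Dnu}), the expected sum of $q_t$ over the light rows is at most $4rm+2D_\nu\le6D_\nu$.
This class therefore contributes at most
\[
6\theta^24^{-K}\sum_{\nu\le K}D_\nu\le12\,\theta^2rm+48\,rnL\,.
\]

Altogether, the expected number of mistakes is at most
\[
(1+C'\theta)\,rm+C'K\,rnL/\theta^2+4\theta\delta|E|\,,
\]
where $C'$ does not depend on $C_0$. Choose $C_0$ so large that $1+C'\theta\le(1+\eps)(1-4\theta)$.
We have $K=O(\log(2/\delta))$ and $L=O(\log(2/\eps\delta\eta))$. If the constant in Eq.~(\ref{eq:main}) is large enough, the first two terms thus add up to at most $(1-4\theta)\delta|E|$.
\end{proof}

\section{Proof of Lemma \ref{lem:drift}}\label{sec:drift}

We follow the potential
\[
\Phi_t=\Tr(\Lambda_t\Sigma_t)-\log\det\Lambda_t
\]
along the pass. We first expand its increment to second order, then take expectations, and finally sum over $t$.
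The index $t$ is omitted where no confusion can arise, and $\gamma=\theta/\tau$.

\subsection{One step}

Let $P$ be the $|S|\times n$ matrix that restricts a vector to $S$. Put
\[
\xi=B^{1/2}y_S\,,\qquad G=F-\phi\,w\,\xi\xi^T\,,\qquad Q=\Psi^{1/2}P^TB^{1/2}\,.
\]
Then $\|\xi\|^2=q$, $wq=\oq$ and $Q^TQ=I$. Since $(B-B^2)_+=B^{1/2}FB^{1/2}$, the update reads
\[
\Lambda_{t+1}=\Lambda+\gamma P^TB^{1/2}GB^{1/2}P=\Lambda^{1/2}\big(I+\gamma QGQ^T\big)\Lambda^{1/2}\,.
\]
The eigenvalues of $G$ lie in $[-\tau,1]$, so those of $\gamma G$ lie in $[-\theta,\theta]$. Hence $\Lambda_{t+1}\succ0$ and $\det\Lambda_{t+1}=\det\Lambda\cdot\det(I+\gamma G)$.
We have $\Sigma_{t+1}\preceq\Sigma$ by Remark~\ref{rem:fixed}, and $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. Therefore
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le\gamma\,\<G,A-I\>+\gamma^2\|G\|_F^2\,,\qquad\text{where }A=B^{1/2}\Sigma_SB^{1/2}\,.
\end{equation}
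The matrices $A$, $B$ and $F$ are fixed under $\prob_t$.

\subsection{Bounding the first order term}

The fixed point equation for $\Sigma$ gives
\[
A=B+\phi\,\E_t\big[(\ol/\ell)\,\xi\xi^T\big]\,.
\]
Since $\<F,B-I\>=-\|F\|_F^2$ and $F\preceq I$, the shrinking part of the update contributes
\begin{equation}\label{eq:shrink}
\<F,A-I\>\le-k+\phi\,\E_t\big[\ol\,q/\ell\big]\,.
\end{equation}
For the expanding part, let $z=P^TBy_S$. Then $\xi^TA\xi=z^T\Sigma z$ and $z^Ty=q$, so Cauchy--Schwarz gives $\xi^TA\xi\ge q^2/\ell$. Hence
\begin{equation}\label{eq:expand}
-\<w\,\xi\xi^T,A-I\>\le\oq-\oq\,q/\ell\,.
\end{equation}
The algorithm trims according to $q$, and the trimmed covariance according to $\ell$. These two numbers can be very different.
However, the same threshold is used for both, and the mismatch has the favorable sign:
\[
\frac{\ol\,q}\ell+\oq-\frac{\oq\,q}\ell\;=\;\ol-\frac{(\oq-\ol)(q-\ell)}\ell\;=\;\ol-g\,.
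\]
Combining this identity with Eqs.~(\ref{eq:shrink}), (\ref{eq:expand}) and (\ref{eq:rt}), we obtain
\begin{equation}\label{eq:first}
\E_t\<G,A-I\>\le-k+r_t-\phi\,\E_tg\,.
\end{equation}

\subsection{Bounding the second order term, and conclusion}

Since $\<F,\xi\xi^T\>\ge0$, we have $\|G\|_F^2\le k+\phi^2\oq^2\le k+\phi\tau\oq$. Remark~\ref{rem:g} and Eq.~(\ref{eq:rt}) then give
\[
\gamma\,\E_t\|G\|_F^2\le\theta\big(k+2r_t+\phi\,\E_tg\big)\,.
\]
We insert this bound and Eq.~(\ref{eq:first}) in Eq.~(\ref{eq:step}), and use $\phi\ge1/2$:
\begin{equation}\label{eq:onestep}
\E_t\Phi_{t+1}-\Phi_t\le\gamma\Big[(1+2\theta)\,r_t-(1-\theta)\Big(k_t+\frac12\E_tg_t\Big)\Big]\,.
\end{equation}
Because $\Tr\,\Sigma_1\le n(1+H^2)$, we have $\Phi_1\le n+nL$. Because $\Sigma_t\succeq I$, we have $\Phi_t\ge\Tr\Lambda_t-\log\det\Lambda_t\ge n$ for all $t$.
Summing Eq.~(\ref{eq:onestep}) thus gives
\[
(1-\theta)\sum_{t\le N}\E\Big[k_t+\frac{g_t}2\Big]\le(1+2\theta)\sum_{t\le N}\E\,r_t+\frac{nL}\gamma\,,
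\]
which implies Eq.~(\ref{eq:drift}) for $\theta\le1/4$.

Finally, $\tau\ge r$ implies that the right side of Eq.~(\ref{eq:onestep}) is at most $\theta(1+2\theta)\le1/2$. Hence $\E\Phi_t\le n+nL+m$.
If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\Lambda_t\Sigma_t$, then
\[
\Phi_t=\sum_a(\lambda_a-\log\lambda_a)+\log\det\Sigma_t\ge\frac12\Tr(\Lambda_t\Sigma_t)\,.
\]
This proves the last claim. \qed

\section{Proof of Theorem \ref{thm:adapt}}\label{sec:adapt}

In Section~\ref{sec:main} we allowed every large eigenvalue of $\Psi_S$ to produce an uncertain entry.
We now show that the eigenvalues needed to describe the row space on a subset $T\subseteq S$ produce none outside $T$.

\subsection{Preliminary facts and estimates}

The facts in this subsection are also used in Section~\ref{sec:exact}. Given $\theta$ and $\kappa$, set
\begin{equation}\label{eq:zeta}
\zeta=\frac{\theta}{32\,n\kappa^2}\,.
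\end{equation}

\begin{lemma}\label{lem:count}
In the setting of Lemma~\ref{lem:predict}, let $T\subseteq S$, and let $Y\subseteq\reals^n$ be a subspace such that
\[
\|y\|\le\kappa\|y_T\|\qquad\text{and}\qquad y^T\Lambda y\le\frac\theta{4\kappa^2}\|y\|^2\qquad\text{for all }y\in Y\,.
\]
If $Z\subseteq S\setminus T$ and $v_j>1/\zeta$ for all $j\in Z$, then $\|F\|_F^2\ge(1-\theta)^2(\dim Y+|Z|)$.
\end{lemma}
\begin{proof}
Consider the vectors $u=y_S+z\in\reals^S$, with $y\in Y$ and $z$ supported on $Z$. Since $u_T=y_T$, we have $\|y\|\le\kappa\|u\|$ and $\|z\|\le2\kappa\|u\|$.
In particular, these vectors form a space of dimension $\dim Y+|Z|$.

We have $0\preceq I-F\preceq B$. By Lemma~\ref{lem:predict}$(iii)$,
\[
y_S^T(I-F)y_S\le y^T\Lambda y\le\frac\theta4\|u\|^2\,.
\]
By Lemma~\ref{lem:predict}$(i)$, the $Z\times Z$ block of $I-F$ has trace at most $2n\zeta$, whence
\[
z^T(I-F)z\le2n\zeta\|z\|^2\le\frac\theta4\|u\|^2\,.
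\]
It follows that $u^T(I-F)u\le\theta\|u\|^2$. By the variational principle, $F$ has at least $\dim Y+|Z|$ eigenvalues that are no smaller than $1-\theta$.
\end{proof}

In this section and the next, the parameters will satisfy
\begin{equation}\label{eq:tall}
4\tau nL\le\theta^2rm\,.
\end{equation}
This implies $n\le m$ and $nL\le m$. By Lemma~\ref{lem:drift} and Markov's inequality, the event $\cG_t=\{\Tr(\Lambda_t\Sigma_t)\le6m/\theta\}$ then satisfies
\begin{equation}\label{eq:good}
\prob\{\cG_t\}\ge1-\theta\,,\qquad\text{and on }\cG_t\text{ we have }\;\Lambda_t\preceq\frac{6m}\theta\,\Sigma_t^{-1}\,.
\end{equation}
Under sampling at rate $p$ the patterns are i.i.d. Hence $S_t$ is independent of the order of the rows, $\Psi_t$ and $\cG_t$, taken together.

\subsection{Choice of the parameters}

By Eq.~(\ref{eq:good}), Lemma~\ref{lem:count} applies to directions in which $\Sigma_t$ is very large. The quantity $r_t$, however, also counts directions in which $\Sigma_t$ is only moderately large.
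We choose the scale at random so that there are few of the latter. Let
\[
\theta=\frac\eps{100}\,,\qquad K=\lceil1/\theta\rceil\,,\qquad\Gamma=\frac{14\,m^2\kappa^2}{\theta^2\eta}\,,\qquad\tau_\nu=r\theta^{-\nu}\,,\qquad H_\nu=\Gamma^\nu\,.
\]
The algorithm draws $\nu$ uniformly from $\{1,\dots,K\}$ and runs a sweep with parameters $(\tau_\nu,\theta,H_\nu)$.
It keeps the revealed entries and estimates all others by Eq.~(\ref{eq:predict}).
If $C(\eps)$ is large enough, Eq.~(\ref{eq:tall}) holds for every $\nu\le K$.

For $\nu\le K+1$, write $\Sigma_t^\nu$ and $r_t^\nu$ for the quantities of Section~\ref{sec:cov} at level $\nu$. Let $b_t^\nu\le r$ be the number of eigenvalues of $\Sigma_t^\nu-I$ larger than $\theta\Gamma^2$.

\begin{lemma}\label{lem:scale}
We have $r_t^\nu\le b_t^{\nu+1}+2\theta r$. Consequently, $\frac1K\sum_{\nu=1}^K(r_t^\nu-b_t^\nu)\le3\theta r$.
\end{lemma}
\begin{proof}
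Let $\ell_i^\nu$ be the value of $y^{(i)T}(\Sigma_t^\nu)^{-1}y^{(i)}$ at level $\nu$. Equation~(\ref{eq:rt}) says that
$r_t^\nu=\frac1m\sum_{i\in R_t}\min\{\ell_i^\nu,\tau_\nu\}$.
By the same equation at level $\nu+1$, at most $mr/\tau_{\nu+1}$ rows have $\ell_i^{\nu+1}>\tau_{\nu+1}$. Together they contribute at most $r\tau_\nu/\tau_{\nu+1}=\theta r$ to $r_t^\nu$.

Let $X$ be the part of the sum in Eq.~(\ref{eq:fixed}), at level $\nu$ and including the factor $1/m$, that comes from the other rows of $R_t$. Then $X\preceq\Sigma_t^\nu-I$.
These rows have weight one at level $\nu+1$, so also $X\preceq\Gamma^{-2}(\Sigma_t^{\nu+1}-I)$.
Thus $X$ has rank at most $r$, and at most $b_t^{\nu+1}$ of its eigenvalues exceed $\theta$. The contribution of these rows to $r_t^\nu$ is
\[
\Tr\big((\Sigma_t^\nu)^{-1}X\big)\le\Tr\big((I+X)^{-1}X\big)\le b_t^{\nu+1}+\theta r\,.
\]
This proves the first claim. The second follows by telescoping, since $b_t^{K+1}/K\le\theta r$.
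\end{proof}

\subsection{The proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Suppose that $\cG_t$ holds, that $\ell_t\le\tau_\nu$, and that $j\notin S_t$ has $v(j|S_t)\le1/\zeta$.
Lemma~\ref{lem:predict}, applied to $S_t\cup\{j\}$, and Eq.~(\ref{eq:good}) give
\[
\big(y_j-\hy(j|S_t)\big)^2\le\frac1\zeta\cdot\frac{6m}\theta\,\tau_\nu\le\frac{192\,m^3\kappa^2}{\theta^{\nu+2}}\le\eta^2H_\nu^2\,,
\]
so the entry is estimated to within $\eta\Mmax$. The event $\cG_t$ fails with probability at most $\theta$, and $\prob\{\ell_t>\tau_\nu\}\le2\theta$ by Eq.~(\ref{eq:rt}).
The left side of Eq.~(\ref{eq:adapt}) is therefore at most
\begin{equation}\label{eq:reduce}
3\theta+\frac1{mn}\sum_{\rm rows}\sum_{j=1}^n\prob\big\{\cG_t,\;v(j|S_t\setminus j)>1/\zeta\big\}\,.
\end{equation}

Fix $p'<p$. For the analysis only, form $T_t\subseteq S_t$ by keeping each element independently with probability $p'/p$, and let
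\[
Z_t=\{j\in S_t\setminus T_t\,:\;v(j|S_t\setminus j)>1/\zeta\}\,.
\]
The event $\{j\in S_t\setminus T_t\}$ has probability $p-p'$ and is independent of the event in Eq.~(\ref{eq:reduce}).
The inner sum in that equation thus equals $\E[|Z_t|\,\ind(\cG_t)]/(p-p')$.

Let $Y$ be the intersection of two subspaces of $\cV$: the span of the top $b_t^\nu$ eigenvectors of $\Sigma_t^\nu$, and a subspace that attains the maximum in the definition of $\Delta_\kappa(T_t)$.
Then $\dim Y\ge b_t^\nu-\Delta_\kappa(T_t)$. On $\cG_t$, every $y\in Y$ satisfies
\[
y^T\Lambda_ty\le\frac{6m}{\theta^2\Gamma^2}\|y\|^2\le\frac\theta{4\kappa^2}\|y\|^2\,.
\]
Lemma~\ref{lem:count} now yields
\[
|Z_t|\,\ind(\cG_t)\le\frac{k_t}{(1-\theta)^2}-b_t^\nu+\Delta_\kappa(T_t)+r\,\ind(\cG_t^c)\,.
\]
By Eqs.~(\ref{eq:drift}) and (\ref{eq:tall}), for each $\nu$,
\[
\sum_{\rm rows}\frac{\E k_t}{(1-\theta)^2}\le\frac1{(1-\theta)^2}\Big(\sum_{\rm rows}\E\,r_t^\nu+5\theta rm\Big)\le\sum_{\rm rows}\E\,r_t^\nu+9\theta rm\,.
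\]
We average over $\nu$ and apply Lemma~\ref{lem:scale} to get
\[
\sum_{\rm rows}\E\big[|Z_t|\,\ind(\cG_t)\big]\le m\big(\overline\Delta_\kappa(p')+13\,\theta r\big)\,.
\]
Substituting in Eq.~(\ref{eq:reduce}) completes the proof.
\end{proof}

\section{Integer matrices and proof of Theorem \ref{thm:exact}}\label{sec:exact}

We say that a set of columns $T$ \emph{spans} if the corresponding columns of $M$ have rank $r$. Equivalently, no nonzero vector of $\cV$ vanishes on $T$.
The plan is to use one pass to compute many rows exactly on a common spanning set of columns, and then to find $\cV$ by linear algebra. In this section
\[
\kappa=(2m\Mmax)^{2r}\,,\qquad\theta=\frac\delta{400\,r^2}\,,\qquad s'=s\lceil\log_2(2m)\rceil\,,\qquad\tau=16s'\,,\qquad H=\frac{30\,\kappa^4}\theta\,,
\]
and $\zeta$ is given by Eq.~(\ref{eq:zeta}). Note that $\Mmax\ge1$ and $s\ge r$. If the constant in Eq.~(\ref{eq:exact}) is large, then $n$, $\tau$ and $1/\theta$ are at most $m$.
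It follows that $L=O(r\log(2m\Mmax))$, and that Eq.~(\ref{eq:tall}) holds.

\subsection{Two consequences of integrality}

\begin{remark}\label{rem:cramer}
If $T$ spans, then $\|y\|\le\kappa\|y_T\|$ for all $y\in\cV$.
\end{remark}
\begin{proof}
Choose a nonsingular $r\times r$ submatrix of $M$ with column set $J\subseteq T$. By Cramer's rule, each coordinate of $y\in\cV$ is a combination of the coordinates of $y_J$,
with coefficients that are ratios of integer $r\times r$ minors. These coefficients are at most $(r\Mmax)^r$ in absolute value. Hence $\|y\|\le\sqrt{nr}\,(r\Mmax)^r\|y_J\|$.
\end{proof}

\begin{lemma}\label{lem:bases}
If the rows in $R$ contain at least $2m/\tau$ disjoint bases of $\cV$, then $y^T\Sigma(R)^{-1}y\le(\kappa/H)^2\|y\|^2$ for all $y\in\cV$.
\end{lemma}
\begin{proof}
Let $\psi(z)=z$ for $z\le\tau$, and $\psi(z)=\tau+\tau\log(z/\tau)$ for $z>\tau$. For a positive definite operator $\Sigma$ on $\cV$, put
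\[
f(\Sigma)=\log\det\Sigma+\Tr\,\Sigma^{-1}+\frac1m\sum_{i\in R}\psi\big(y^{(i)T}\Sigma^{-1}y^{(i)}\big)\,.
\]
This function tends to infinity as an eigenvalue of $\Sigma$ tends to $0$ or to $\infty$, so it has a minimizer $\Sigma_*$.
We have $\psi'(z)=\min\{1,\tau/z\}$. Differentiating with respect to $\Sigma^{-1}$ thus shows that $\Sigma_*$, extended by the identity on $\cV^\perp$, is a fixed point of $\cT_R$.
In particular its eigenvalues are at most $2nH^2$. By Remark~\ref{rem:fixed}, it is enough to show that its eigenvalues on $\cV$ are at least $(H/\kappa)^2$.

Evaluating $f$ at $I+\frac1m\sum_{i\in R}y^{(i)}y^{(i)T}$ and using $\psi(z)\le z$, we get $f(\Sigma_*)\le r\log(2nH^2)+r$.
For a lower bound, recall that linearly independent integer vectors have Gram determinant at least $1$. By Hadamard's inequality, the rows of any basis therefore satisfy
\[
\prod_iy^{(i)T}\Sigma_*^{-1}y^{(i)}\ge\frac{(H/\Mmax)^{2r}}{\det\Sigma_*}\,.
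\]
Since $\psi(z)\ge\tau\max\{0,\log(z/\tau)\}$, summing over the disjoint bases gives
\[
f(\Sigma_*)\ge\log\det\Sigma_*+2\Big(2r\log\frac H\Mmax-r\log\tau-\log\det\Sigma_*\Big)\,.
\]
The two bounds imply $\det\Sigma_*\ge\big(H^2/(2e\,n\tau^2\Mmax^4)\big)^r$. Dividing by $(2nH^2)^{r-1}$, we find that the smallest eigenvalue is at least
$H^2(4e\,n^2\tau^2\Mmax^4)^{-r}\ge H^2/\kappa^2$.
\end{proof}

\subsection{Algorithm}

Put the rows in random order and run one pass with $N=\lceil m/2\rceil$. Let $R_*$ be the set of the $\lfloor m/2\rfloor$ rows that are not read.
Draw $t$ uniformly from $[N]$, let $\Psi=\Psi_t$, and define
\[
\cl(S)=S\cup\{j\notin S\,:\;v(j|S)\le1/\zeta\}\,.
\]
This set increases with $S$, because conditioning on more coordinates reduces a Gaussian variance.
Draw a set $J$ that contains each column independently with probability $p$. Then proceed as follows.
\begin{enumerate}
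\item For each row of $R_*$ whose pattern $S$ has $J\subseteq\cl(S)$, estimate its missing entries in $J$ by Eq.~(\ref{eq:predict}), and round them to the nearest integers.
\item For each column $j$, let $I_j$ be the set of those rows from step 1 in which entry $j$ is revealed. Find $c_j\in\reals^J$ with $M_{ij}=\<c_j,M_{iJ}\>$ for all $i\in I_j$.
\item Use the vectors $c_j$ to fill in the rows of $I_1$, and take their span as the row space. Complete each row of $M$ to a vector of this space.
\end{enumerate}

\subsection{The proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If the pattern of some row does not span, we can add to that row a nonzero vector of $\cV$ that vanishes on the pattern, and the completion is not unique.
If a pattern fails to span with probability greater than $\theta$, uniqueness thus has probability at most $e^{-\theta m}\le\delta$, and there is nothing to prove.
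So assume that a pattern spans with probability at least $1-\theta$.
It is enough to show that the algorithm finds $\cV$ with probability at least $1-\delta$, since it then outputs $M$ whenever all patterns span.

We will use the following observation twice. A uniformly random set of at least $hs$ rows can be coupled to contain $hs$ independent uniform draws.
It therefore fails to span $\cV$ with probability at most $2^{-h}$.

\smallskip
\noindent\emph{Rounding is exact.} Cut $R_*$ into consecutive groups of $s'$ rows. There are at least $m/4s'$ groups, and each fails to span $\cV$ with probability at most $1/2m$.
With probability at least $1-1/m\ge1-\theta$, at least half of them span $\cV$. In that case $R_t\supseteq R_*$ contains at least $m/8s'=2m/\tau$ disjoint bases.
Let $\cG$ be the intersection of this event with $\cG_t$, so that $\prob\{\cG\}\ge1-2\theta$. On $\cG$, Eq.~(\ref{eq:good}) and Lemma~\ref{lem:bases} give
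\begin{equation}\label{eq:onV}
y^T\Lambda_ty\le\frac{6m\kappa^2}{\theta H^2}\|y\|^2\le\frac\theta{4\kappa^2}\|y\|^2\qquad\text{for all }y\in\cV\,.
\end{equation}
By Lemma~\ref{lem:predict}, for any row of $M$, any $S$ and any $j\in\cl(S)\setminus S$, the squared error of the estimate of entry $j$ is then at most
\[
\frac1\zeta\cdot\frac{6m\kappa^2}{\theta H^2}\cdot n\Mmax^2=\frac{192}{900}\cdot\frac{mn^2\Mmax^2}{\kappa^4}<\frac14\,.
\]
Hence step 1 makes no error on $\cG$.

\smallskip
\noindent\emph{Many rows take part in step 1.} Define
\[
Z=\{j\in S_t\,:\;S_t\setminus j\text{ spans and }v(j|S_t\setminus j)>1/\zeta\}\,,
\]
and let $X=\big(k_t-(1-\theta)^2r\big)\,\ind(\cG,\;S_t\text{ spans})$.
By Remark~\ref{rem:cramer} and Eq.~(\ref{eq:onV}), on $\cG$ we may apply Lemma~\ref{lem:count} with $Y=\cV$ and any spanning $T\subseteq S_t$.
Taking $T=S_t$ shows that $X\ge0$. Since $t$ is uniform, Eqs.~(\ref{eq:drift}) and (\ref{eq:tall}) give $\E k_t\le(1+5\theta)r$. Therefore
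\[
\E X\le(1+5\theta)r-(1-\theta)^2(1-3\theta)r\le10\,\theta r\,.
\]
Now suppose that $\cG$ holds and that $Z$ contains some $j$. Taking $T=S_t\setminus j$ shows that $k_t\ge(1-\theta)^2(r+1)$, and so $k_t\le(r+1)X$.
We also have $|Z|\le2k_t$ by Lemma~\ref{lem:predict}$(i)$. It follows that
\[
\E\big[|Z|\,\ind(\cG)\big]\le4r\,\E X\le40\,\theta r^2\,.
\]
Let $S$ be a new, independent pattern. Given $t$, $\Psi$ and the order of the rows, $S$ has the same law as $S_t$, and
\[
\prob_{S,J}\{S\text{ spans},\,J\not\subseteq\cl(S)\}\le p\sum_{j=1}^n\prob_S\{S\setminus j\text{ spans},\;v(j|S\setminus j)>1/\zeta\}=\E_{S_t}|Z|\,.
\]
By Markov's inequality, the following three statements hold together with probability at least $1-3\theta-160\,\theta r^2\ge1-\delta/2$:
\begin{equation}\label{eq:three}
\cG\text{ holds},\qquad J\text{ spans},\qquad\prob_S\{J\subseteq\cl(S)\}\ge1-\theta-\frac14\ge\frac12\,.
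\end{equation}

\smallskip
\noindent\emph{The linear systems determine $\cV$.} Assume (\ref{eq:three}). Since $\cl$ is monotone, we have $\prob_S\{j\in S,\,J\subseteq\cl(S)\}\ge p/2$ for every column $j$.
The patterns of the rows in $R_*$ are i.i.d., and they are independent of $\Psi$, of $J$ and of the order. So $I_j$ can be coupled to contain a set that includes each row of $R_*$ independently with probability $p/2$.
It remains to bound the unconditional probability that such a set fails to span $\cV$.
The set is uniformly random in $[m]$ given its size, and its size is at least $pm/12$ except with probability $e^{-pm/48}$.
The probability that (\ref{eq:three}) holds while some $I_j$ fails to span $\cV$ is therefore at most
\[
n\Big(e^{-pm/48}+2^{-\lfloor pm/12s\rfloor}\Big)\,.
\]
A spanning pattern has at least $r$ elements, so $pn\ge(1-\theta)r\ge1/2$ and $pm\ge m/2n$. By Eq.~(\ref{eq:exact}), the last expression is at most $\delta/2$.

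Suppose finally that (\ref{eq:three}) holds and that every $I_j$ spans $\cV$. The systems in step 2 have solutions because $J$ spans.
Any solution satisfies $x_j=\<c_j,x_J\>$ for the rows in $I_j$, and hence for all $x\in\cV$. Step 3 therefore finds $\cV$.
\end{proof}

\appendix

\section{Proof of Remark \ref{rem:lower}}\label{app:lower}

Let $\theta=\eps/10$, $d=|E|/m\in[r,n]$ and $n'=\lfloor(1-2\theta)rn/d\rfloor$. For $r\ge1/\theta$ we have $n'/n\ge(1-3\theta)r/d$.
Take $M_{ij}=\<a_i,b_j\>$, where the $a_i$ are standard Gaussian vectors in $\reals^r$, the $b_j$ are uniform on the unit sphere for $j\le n'$, and $b_j=0$ for $j>n'$.
All these vectors are independent. By scaling we may assume $\Mmax=\sqrt{8\log(mn)}$. The probability that some entry exceeds $\Mmax$ in absolute value is at most $2(mn)^{-3}\le\theta r/d$.

The probe $(i,j)$ has $j\le n'$ with probability $n'/n$. Given such a probe, the number of other revealed entries of row $i$ in the first $n'$ columns is hypergeometric, with mean at most $(1-2\theta)r$.
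For large $r$, it is at most $(1-\theta)r$ with probability at least $1-\theta$. In that case, again for large $r$ and with probability at least $1-\theta$,
the squared distance from $b_j$ to the span of the corresponding vectors is at least $\theta/2$.

Given $E$, the probe, $b_1,\dots,b_n$ and the other revealed values, $M_{ij}$ is Gaussian, and its variance is this squared distance.
If $c$ is small enough, it falls in any given interval of length $2\eta\Mmax$ with probability at most $\theta$.
The probability that the estimator errs while $M$ is bounded by $\Mmax$ is thus at least
\[
(1-3\theta)^2\,\frac rd-\theta\,\frac rd\ge(1-\eps)\,\frac rd\,.
\]
Some bounded realization of $M$ has at least this probability of error. \qed

\section{Deficiency of incoherent row spaces}\label{app:incoherent}

Let the columns of $V\in\reals^{n\times r}$ be an orthonormal basis of $\cV$, and let $V^{(j)}$ be the rows of $V$.
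Incoherence means $\|V^{(j)}\|^2\le\rho\equiv\mu r/n$ for all $j$, and necessarily $\mu\ge1$.
The deficiency $\Delta_\kappa(T)$ is the number of eigenvalues of $W=\sum_{j\in T}V^{(j)}V^{(j)T}$ below $\kappa^{-2}$. It is therefore at most $e^{1/\kappa}\,\Tr\,e^{-\kappa W}$.

We use the Laplace transform bound behind the matrix Chernoff inequality \cite[Lemmas 3.4 and 5.8]{Tro12}. If $W$ is a sum of independent random matrices with eigenvalues in $[0,\rho]$, then
$\E\,\Tr\,e^{-\kappa W}\le\Tr\exp\{-\rho^{-1}(1-e^{-\kappa\rho})\,\E W\}$.
At rate $p'$ we have $\E W=p'I$. With $\kappa=n^2$ and $\rho\ge1/n$, this gives
\[
\overline\Delta_\kappa(p')\le r\exp\{1+ne^{-n}-p'/\rho\}\le4r\,e^{-p'/\rho}\,.
\]
The bound stated in Section~\ref{sec:results} follows by taking $p'=p-\rho$ in Eq.~(\ref{eq:adapt}).

\section{Finite precision}\label{app:bits}

Take the parameters to be rational. The only operation in a pass that is not rational is then the positive part of a symmetric matrix, which can be computed to any number of bits in polynomial time.
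Suppose that after each step we store a rational symmetric matrix within $2^{-b}$, in operator norm, of the exact update of the previously stored matrix.
These errors are not amplified in the analysis, because Eq.~(\ref{eq:onestep}) holds for any positive definite $\Lambda_t$ that is fixed under $\prob_t$.

An exact step multiplies each eigenvalue of $\Lambda_t$ by a factor in $[3/4,5/4]$. For a suitable $b=O(m+\log(nH))$, the eigenvalues therefore stay in $[2^{-t}/(1+H^2),\,2^t]$,
and each rounding changes the potential by at most $1/20m$. The constants in Lemma~\ref{lem:drift} have room for this.
All later arguments use only that lemma and the stored matrices, and the predictions are rational functions of those matrices and the data.

\end{document}
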